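# Alternating Path Width: Upper and Lower Bounds on the Cost of Refutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating paths are used in theorem proving to select the clauses that are relevant to a goal. We show that they also govern the worst-case cost of the proof. We define the *alternating width* $w$ of a propositional clause set $S$ and show that satisfiability can be decided, and a resolution refutation found if one exists, in time $2^{O(w)}\|S\|^{O(1)}$. Horn sets and sets of two-literal clauses have width zero. The width is at most one more than primal treewidth or backdoor treewidth, and it can be constant when these are unbounded. There is also a converse. Fix any pattern of signed predicate symbols of width $w\ge 1$, and consider its ground instances with at most $t$ atoms per predicate. For large $t$, all unsatisfiable instances have resolution refutations of length $2^{O(wt)}$, and some require length $2^{\Omega(wt/\log 2w)}$. Under the Exponential Time Hypothesis, the same exponent is necessary for any algorithm that decides these instances.

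## 1 Introduction

An alternating path enters a clause through one literal, leaves through a different one, and continues in a clause containing the complement of that literal. Any two clauses of a minimal unsatisfiable set are joined by such a path [PY03], so a prover may confine itself to a neighborhood of the goal. Plaisted [Pla19] used this to obtain a version of DPLL with a bound of $2^k$ calls on unsatisfiable input, where $k$ counts the literals in the smallest unsatisfiable neighborhood. He also raised the problem of justifying relevance techniques theoretically.

Distance is a weak guide in a large knowledge base, since one common predicate can bring everything close to the goal. This leaves the question of how far alternating paths can reduce the worst-case cost of a proof. We answer it, up to a logarithmic factor in the exponent, by measuring how hard the paths are to *cut*. The resulting measure is the alternating width. There are two main results.

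- A propositional clause set of width $w$ can be decided in time $2^{O(w)}$ times a polynomial. If it is unsatisfiable, it has a resolution refutation of that length (Theorem 11). No decomposition needs to be supplied.
- For *every* pattern of width $w\ge1$ and all large $t$, the instances with at most $t$ atoms per predicate can encode any set of $\Omega(wt/\log 2w)$ three-literal clauses (Theorem 16). Their worst-case exponent therefore lies between $\Omega(wt/\log 2w)$ and $O(wt)$. This is unconditional for resolution, and holds for all algorithms under the Exponential Time Hypothesis (Theorem 17).

The lower bounds concern the hardest instances of a pattern. An individual clause set of large width may still be easy.

### 1.1 Related Work

The relevance filters of Meng and Paulson [MP09] and of Hoder and Voronkov [HV11] relate clauses that share symbols. The usual decomposition methods do the same. Resolution is at most exponential in treewidth or branch-width [RD00, AR11], and partition-based reasoning [AM05] applies this idea to first-order theories. These widths ignore signs, so they can be large even for Horn sets. Alternating paths do occur in dependency treewidth for quantified formulas [EGO17], where they constrain the elimination order in the ordinary primal graph.

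Another line of work uses signs. The q-Horn sets [BCH90, BHS94] include Horn sets, renamable Horn sets and sets of two-literal clauses. Truemper's monotone decomposition [Tru98] is closely related. Satisfiability is fixed-parameter tractable in the number of atoms that must be deleted to obtain a q-Horn set [GOR+16, RS17].

The closest earlier measure is the backdoor treewidth of Ganian, Ramanujan and Szeider [GRS17], who prove fixed-parameter tractability for backdoors to Horn, dual Horn and two-literal clauses. Alternating width is strictly more general (Section 3.2). Backdoor depth [DOS22] and backdoors to bounded treewidth [DGG+26] exploit the removal of satisfied clauses, and we do not claim to subsume them.

Marx [Mar10] showed that treewidth determines the exponent of binary constraint satisfaction up to a logarithmic factor, under the Exponential Time Hypothesis. Our lower bound is a counterpart for prescribed signs, and follows his method of embedding by multicommodity flow.

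Several other techniques are borrowed. The definition of width and Lemma 13 are modeled on directed treewidth [Ree99, JRST01]. Section 5 combines the splitting argument of Oum and Seymour [OS06] with the improvement of deletion sets used by Jansen, de Kroon and Włodarczyk [JKW23]. The way models are overwritten in Section 4 comes from autarkies [MS85].

## 2 Terminology

### 2.1 Patterns and their graphs

A *pattern* is a finite set of propositional clauses, where a clause is a multiset of literals. The pattern of a first-order clause set is obtained by erasing all arguments. For example, transitivity becomes $\neg p\vee\neg p\vee p$. A *clause set* is a pattern in which no atom occurs twice in one clause.

The size $\|S\|$ counts clauses and literal occurrences. For a set $X$ of atoms, $X^\pm$ is the set of literals over $X$, and $S-X$ is $S$ with all occurrences of these literals erased. For a set $R$ of literals, $\neg R$ is the set of their complements. For a partial assignment $\sigma$, $S|\sigma$ is $S$ with satisfied clauses and false literals removed. Logarithms are to base 2.

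A clause set $S$ is a *$t$-fold instance* of a pattern $P$ if there is a map $h$ from the atoms of $S$ to those of $P$, extended to literals, such that:

- each atom of $P$ has at most $t$ preimages;
- for each $C\in S$ with at least two literals, the multiset $h(C)$ is contained in a clause of $P$.

Thus facts may be added and literals may be dropped.

The *graph* $D(S)$ of a pattern $S$ has as nodes all literals over the atoms of $S$. It has an edge $\neg L\to M$ whenever $L$ and $M$ are different occurrences in one clause. The literals by which an alternating path leaves its successive clauses form a walk in $D(S)$. Every edge $u\to v$ has a *mirror* edge $\neg v\to\neg u$.

We use one standard property of resolution. Suppose a substitution of literals for atoms maps every clause of $S$ to a clause of $F$ or to a tautology. Then a refutation of $S$ yields a refutation of $F$, with no increase in the number or the maximum length of its clauses.

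### 2.2 Knots and width

A *triple* consists of three different occurrences in one clause. A *knot* of $S$ is a strongly connected component $K$ of $D(S)$ such that $K=\neg K$ and $K$ contains the literals of some triple. An atom lies in $K$ if its literals do.

**Definition.** Given nonnegative weights on the atoms of $S$, a *halving set* is a set $X$ of atoms such that every knot of $S-X$ carries at most half of the total weight. The *alternating width* $\operatorname{aw}(S)$ is the least $k$ such that every weighting has a halving set of at most $k$ atoms.

In particular, $\operatorname{aw}(S)=0$ iff $S$ has no knot. A set $T$ of atoms is a *backdoor* if $S-T$ has no knot.

## 3 Properties of alternating width

**Lemma 1.**

(a) *No path of $D(S)$ joins two different knots.*

(b) *A knot of $S-X$ that contains no atom of $Y$ lies in a knot of $S-Y$.*

(c) *If $S$ is a $t$-fold instance of $P$, then $h$ maps each knot of $S$ into a knot of $P$, and $\operatorname{aw}(S)\le t\operatorname{aw}(P)$. In particular, deleting clauses or literals does not increase width.*

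*Proof.* For (a), the mirror of a path from $K$ to $K'$ leads from $K'$ to $K$.

Any set of literals that is closed under complement, induces a strongly connected subgraph, and contains a triple lies in a knot. This gives (b). It also gives the first part of (c), since $h$ preserves edges, complements and triples. For the second part, give each atom of $P$ the total weight of its preimages. If $X$ is a halving set for $P$, then $h^{-1}(X)$ is one for $S$. ∎

### 3.1 Minimal unsatisfiable sets of clauses

The next two results restate known facts in the form we need. The first is a version for literals of the connectedness theorem of [PY03]. The second is essentially from [BCH90, BHS94].

**Theorem 2.** *If $F$ is a minimal unsatisfiable clause set whose clauses have at least two literals each, then $D(F)$ is strongly connected.*

*Proof.* Let $K$ be a strongly connected component that no edge leaves. A clause with a literal in $\neg K$ has all its other literals in $K$.

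If $K\ne\neg K$, these two components are disjoint. Making $K$ true then satisfies every clause that mentions an atom of $K$. The remaining clauses are satisfiable by minimality, a contradiction.

So $K=\neg K$, and every clause that mentions an atom of $K$ lies inside $K$. These clauses share no atoms with the others, so by minimality they are all of $F$. ∎

A clause set is *q-Horn* if there is a map $\beta$ from literals to $\{0,\frac12,1\}$ with $\beta(L)+\beta(\neg L)=1$ whose sum over each clause is at most 1.

**Theorem 3.** *A clause set has no knot iff it is q-Horn. Such a set can be decided in polynomial time. If it is unsatisfiable, one can find in polynomial time a refutation whose clauses are no longer than the longest input clause.*

*Proof.* A map $\beta$ as above does not increase along edges. It would therefore equal $\frac12$ throughout a knot, and a triple would have sum $\frac32$.

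Conversely, suppose there is no knot, and order the components topologically. Let $\beta(L)$ be $0$, $\frac12$ or $1$ according as the component of $L$ follows, equals or precedes that of $\neg L$. If $u\to v$ is an edge and $\beta(u)=0$, this edge and its mirror give $\beta(v)=0$. So if one literal of a clause has value 1, the others have value 0. The literals of value $\frac12$ in a clause lie in one component, so there are at most two of them.

For the rest, apply unit propagation. If the empty clause does not appear, Theorem 2 and Lemma 1(c) show that a minimal unsatisfiable subset of what remains has no triple. It then suffices to saturate the two-literal clauses under resolution. ∎

Theorem 2 also shows directly why halving sets are useful.

**Theorem 4.** *Let $S$ be an unsatisfiable clause set with $n\ge1$ atoms and width $w$. For some choice of split literals, DPLL with the unit rule refutes $S$ with at most $2n^w$ branches.*

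*Proof.* Apply the unit rule. Unless the empty clause appears, take a minimal unsatisfiable subset $F$ of what remains. If $F$ has no triple, then by Theorem 2 one split closes both branches.

Otherwise, split on all atoms of a halving set $X$ for $F$ with equal weights, and apply the unit rule. In each open branch take a minimal unsatisfiable subset $F'$ of what remains of $F$. If $F'$ has a triple, its literals form a knot, which lies in a knot of $F-X$. So $F'$ has at most half as many atoms as $F$. Continuing in this way, each branch has at most $w\log n+1$ splits. ∎

Sections 4 to 6 replace $n^w$ by $2^{O(w)}$ times a polynomial, and give an algorithm.

### 3.2 Treewidth and backdoors

The *primal graph* $G$ of $S$ joins atoms that occur in a common clause. The *torso* of a backdoor $T$ is the graph on $T$ that joins two atoms if $G$ has a path between them with no inner node in $T$.

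**Theorem 5.** *If the torso of some backdoor $T$ has treewidth $k$, then $\operatorname{aw}(S)\le k+1$.*

*Proof.* Take a tree decomposition of the torso of width $k$. Assign each atom of $T$ to a bag containing it. Assign each component of $G-T$ to a bag containing its neighbors, which form a clique in the torso. Given weights, choose a bag $X$ whose removal leaves subtrees of at most half the total assigned weight.

A knot of $S-X$ is connected in $G-X$, and it contains an atom of $T$ by Lemma 1(b). A component of $G-X$ that contains an atom of $T$ is assigned entirely to one of the subtrees. So $X$ is a halving set. ∎

Taking all atoms for $T$ gives the bound by primal treewidth. The theorem also covers the size of a deletion backdoor to q-Horn. It covers the backdoor treewidth of [GRS17] as well, since for their classes strong and deletion backdoors coincide.

There is no converse. Let $F$ be any clause set, and let $\Sigma$ be any Horn set sharing $j$ atoms with $F$. Add negative literals over the other atoms of $\Sigma$ to the clauses of $F$ in any way, so that conclusions of $\Sigma$ may serve as hypotheses throughout $F$. Together with $\Sigma$, the result has width at most $\operatorname{aw}(F)+j$. Indeed, after the shared atoms are erased, no edge leaves the set of negative literals over $\Sigma$, so no atom of $\Sigma$ lies in a knot.

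For example, for $1\le i\le n$ take the clause $\neg y_0\vee\dots\vee\neg y_{i-1}\vee y_i$ and the eight clauses
$$\neg y_i\vee\neg g_{i-1}\vee g_i\vee\pm a_i\vee\pm b_i\vee\pm c_i .$$
For each $u\in\{y_0,g_0,\neg g_n\}$ add $u\vee e_u$ and $u\vee\neg e_u$, with $e_u$ new. This set is minimal unsatisfiable and has no unit clause. Here $F$ has treewidth 4 and $j=1$, so the width is at most 6.

However, every backdoor contains one of $a_i,b_i,c_i$ for each $i$. If it contains at least half of $y_1,\dots,y_n$, these form a clique in its torso. Otherwise the remaining $y_i$ join at least $n/2$ backdoor atoms into a clique. So every torso has treewidth at least $n/2-1$.

## 4 Combining Models along Alternating Cuts

This section contains the main idea of the upper bound. Two parts of a problem may share a large background theory and still be solved separately, provided few disjoint alternating paths run between them.

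Let $B$ be any clause set, the *background*, and let $Q$ be a nonempty set of further clauses. We work in $D(B)$, with all literals over the atoms of $B\cup Q$ as nodes. For $A\subseteq Q$, let $\mathcal L(A)$ be the set of literals in clauses of $A$. Let $f(A)$ be the largest number of node-disjoint paths from $\mathcal L(A)$ to $\neg\mathcal L(Q\setminus A)$. A path may consist of one node.

An *$A$-cut* is a pair $(R,X)$ of disjoint sets of literals such that:

- $\mathcal L(A)\subseteq R\cup X$;
- $R\cap\neg\mathcal L(Q\setminus A)=\emptyset$;
- every edge starting in $R$ ends in $R\cup X$.

Its *size* is $|X|$. By Menger's theorem, the minimum size is $f(A)$.

**Lemma 6.** *We have $f(A)=f(Q\setminus A)$ and $f(A\cap A')+f(A\cup A')\le f(A)+f(A')$. There are minimum cuts $(R_A,X_A)$, each computable in polynomial time, such that:*

(a) *if $A\subseteq A'$, then $R_A\subseteq R_{A'}$;*

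(b) *if $A\cap A'=\emptyset$, then $R_A\cap\neg(R_{A'}\cup X_{A'})=\emptyset$.*

*Proof.* The *mirror* of an $A$-cut $(R,X)$ is $(R^*,\neg X)$, where $R^*$ consists of the literals outside $\neg(R\cup X)$. Since edges have mirrors, this is a $(Q\setminus A)$-cut. This proves symmetry.

Describe a cut by the nested sets $R\subseteq R\cup X$. Given an $A$-cut and an $A'$-cut, intersecting the corresponding sets gives an $(A\cap A')$-cut. Taking their unions gives an $(A\cup A')$-cut. The sum of the sizes is unchanged, which proves the inequality.

It follows that minimum $A$-cuts are closed under intersection. Let $(R_A,X_A)$ be the least one. It is the minimum cut nearest to the sources, and is found by a maximum flow computation.

Suppose $A\subseteq A''$ and $(R,X)$ is any minimum $A''$-cut. Its intersection with $(R_A,X_A)$ is an $A$-cut and their union is an $A''$-cut, so both are minimum. Hence $R_A\subseteq R$. This gives (a). For (b), apply it to $A''=Q\setminus A'$ and the mirror of $(R_{A'},X_{A'})$. ∎

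A *decomposition* is a rooted binary tree whose leaves are the clauses of $Q$. We identify a node with the set $A$ of leaves below it. Let $V_A$ be the set of atoms of $X_A$. An assignment to $V_A$ is *accepted at $A$* if it extends to a model $I$ of $B$ such that:

- if $A$ is a leaf, $I$ satisfies its clause;
- if $A$ has children $A_1,A_2$, the restriction of $I$ to $V_{A_i}$ is accepted at $A_i$ for $i=1,2$.

At the root we have $f(Q)=0$, so $V_Q$ is empty. The sets $V_A$ need not separate the primal graph, and the models used at different nodes may disagree on many shared atoms. Nevertheless, acceptance is enough.

**Theorem 7.** *$B\cup Q$ is satisfiable iff the empty assignment is accepted at the root.*

*Proof.* The restrictions of a model of $B\cup Q$ are accepted at all nodes. For the converse, we prove the following by induction on $A$:

> If $\rho$ is accepted at $A$, then $B\cup A$ has a model $J$ such that every literal of $X_A$ that is true in $J$ is true in $\rho$.

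Let $I$ witness the acceptance of $\rho$. At a leaf take $J=I$. Otherwise let $(R_i,X_i)$ be the cut of the child $A_i$, and regard interpretations as sets of true literals. By induction there are models $J_i$ of $B\cup A_i$ with $J_i\cap X_i\subseteq I$. Put
$$U=(J_1\cap R_1)\cup(J_2\cap R_2).$$
By Lemma 6(b), $U$ contains no complementary pair. Let $J$ make $U$ true and agree with $I$ on all other atoms. We claim that
$$J_i\cap(R_i\cup X_i)\subseteq J\qquad(i=1,2).\tag{1}$$
This is clear for literals in $R_i$. A literal $M\in J_i\cap X_i$ is true in $I$. Its complement is not in $J_i$, and is not in $R_{3-i}$ by Lemma 6(b). So $\neg M\notin U$, and $M$ remains true. This proves (1).

Since $\mathcal L(A_i)\subseteq R_i\cup X_i$, it follows that $J$ satisfies $A_i$.

Next let $C\in B$, and let $L\in C$ be true in $I$. If $L$ is false in $J$, then $\neg L\in J_i\cap R_i$ for some $i$. As $J_i$ satisfies $C$, some other literal $M\in C$ is in $J_i$. The edge $\neg L\to M$ puts $M$ in $R_i\cup X_i$, so $M\in J$ by (1). Thus $J$ satisfies $B$.

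Finally, $U\subseteq R_A$ by Lemma 6(a), so $U$ is disjoint from $X_A$. A literal of $X_A$ that is true in $J$ is therefore true in $I$, and hence in $\rho$. ∎

## 5 Time Bound to Compute a Decomposition

To use Theorem 7 we need an easy background and a decomposition on which $f$ is small. We construct the two together.

### 5.1 The background of a backdoor

Let $T$ be a backdoor of a clause set $S$. For each $x\in T$, replace the literal $x$ by a new atom $x^+$ and the literal $\neg x$ by a new atom $x^-$. Call the result $B_T$, and put
$$Q_T=\{\neg x^+\vee\neg x^-:x\in T\}.$$
The new atoms occur only positively in $B_T$, so $B_T\cup Q_T$ is satisfiable iff $S$ is. We identify $Q_T$ with $T$, so that $f$ is defined on subsets of $T$. Clearly $f(\{x\})\le2$.

No edge of $D(B_T)$ leaves $x^+$ or $x^-$, and none enters their complements. Hence the inner nodes of a path counted by $f(A)$ are literals over atoms outside $T$. The substitution $x^+\mapsto x$, $x^-\mapsto\neg x$ turns such a path into a path of $D(S)$ from $A^\pm$ to $(T\setminus A)^\pm$.

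For a set $X$ of atoms, let $T_X$ consist of the atoms of $T$ that lie in no knot of $S-X$. In particular, $T\cap X\subseteq T_X$.

**Lemma 8.** *The set $(T\setminus T_X)\cup X$ is a backdoor, and so is every superset of it.*

*Proof.* A knot that survives erasing such a set avoids $X$. By Lemma 1(b) it lies in a knot of $S-X$, so it avoids $T_X$. It then avoids all of $T$, and lies in a knot of $S-T$. There is no such knot. ∎

### 5.2 Splitting a node

We use the following theorem of Ramanujan and Saurabh [RS17]. Given $S$ and $s$, in time $12^s\|S\|^{O(1)}$ one can find at most $s$ atoms whose erasure makes $S$ q-Horn, or determine that no such set exists. By Theorem 3, these sets are exactly our backdoors.

**Lemma 9.** *Let $k\ge\max(1,\operatorname{aw}(S))$, let $T$ be a backdoor, and let $A\subseteq T$ satisfy $48k<f(A)\le48k+2$. In time $2^{O(k)}\|S\|^{O(1)}$ one can find either a smaller backdoor, or a partition of $A$ into two nonempty sets on each of which $f$ is less than $f(A)$.*

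*Proof.* Put $\varphi=f(A)$, and fix $\varphi$ disjoint paths witnessing this value. Give $x\in T$ the weight $\mu(x)\in\{0,1,2\}$ equal to the number of these paths that end at $x^+$ or $x^-$. All other atoms have weight zero. Let $W$ be the set of atoms of positive weight, so that $|W|\le\varphi$.

*Step 1.* Test whether $S-(T\setminus W)$ has a backdoor of fewer than $|W|$ atoms. If so, its union with $T\setminus W$ is a smaller backdoor of $S$. Otherwise,
$$|W\cap T_X|\le|X|\quad\text{for every }X,\tag{2}$$
because by Lemma 8, erasing $(W\setminus T_X)\cup X$ from $S-(T\setminus W)$ leaves no knot.

*Step 2.* Search for disjoint sets $W_1,W_2\subseteq W$, each of weight at least $\varphi/4$, and at most $2k$ literals that meet every path of $D(S)$ from $W_1^\pm$ to $W_2^\pm$. This takes at most $3^{|W|}$ minimum cut computations.

The search succeeds. To see this, let $X$ be a halving set for $\mu$ with $|X|\le k$. By (2), the knots of $S-X$ have total weight at least $\varphi-2k$, and each has weight at most $\varphi/2$. Collect knots in order of decreasing weight until their weight first reaches $\varphi/4$. It is then at most $\varphi/2$, so the other knots have weight at least $\varphi/2-2k\ge\varphi/4$. These two groups give $W_1$ and $W_2$, and $X^\pm$ separates them by Lemma 1(a).

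Now let $W_1,W_2$ be the sets actually found, and let $Y$ be the set of atoms of the separating literals. Then $|Y|\le2k$, and no knot of $S-Y$ meets both $W_1$ and $W_2$.

*Step 3.* If $|T_Y|>|Y|$, Lemma 8 gives a smaller backdoor. So assume $|T_Y|\le2k$. Let $Z$ consist of the atoms of $T$ that lie in knots of $S-Y$ meeting $W_1$.

Every path counted by $f(Z)$ has an inner node in $Y^\pm$, or ends at $x^+$ or $x^-$ with $x\in T_Y$. Otherwise it would give a path between different knots of $S-Y$. Hence
$$f(T\setminus Z)=f(Z)\le8k.$$
Also, $Z$ contains $W_1\setminus T_Y$ and avoids $W_2$. So both $Z$ and $T\setminus Z$ have weight at least $\varphi/4-4k>8k$.

Let $Z'$ be either of these two sets. The fixed paths that end outside $Z'$ show that $f(A\cup Z')\ge\mu(T\setminus Z')>8k$. By Lemma 6,
$$f(A\cap Z')\le f(A)+f(Z')-f(A\cup Z')<f(A).$$
In particular, neither $A\cap Z$ nor $A\setminus Z$ equals $A$, so they form the required partition. ∎

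**Theorem 10.** *Given a clause set $S$ of width $w\ge1$, in time $2^{O(w)}\|S\|^{O(1)}$ one can find a backdoor $T$ and a decomposition of $Q_T$ with $f(A)\le48w+2$ at every node.*

*Proof.* Try $k=1,2,\dots$ in turn. Start with all atoms in $T$, and build the tree downward from the root, where $f(T)=0$. Consider a node $A$ with at least two elements.

If $f(A)\le48k$, split off one element $x$. Lemma 6 gives $f(A\setminus\{x\})\le f(A)+2$. Otherwise use the procedure of Lemma 9. If it returns a smaller backdoor, start again with that backdoor. If its search in Step 2 fails, go on to the next $k$.

Every partition returned is valid, since Step 3 uses only the sets that were found. The search cannot fail when $k=w$. For each $k$, the number of restarts and the number of splits between restarts are at most the number of atoms. ∎

## 6 Satisfiability and Resolution

**Theorem 11.** *Let $S$ be a propositional clause set of width $w$ whose clauses have at most $r$ literals. Its satisfiability can be decided in time $2^{O(w)}\|S\|^{O(1)}$. If $S$ is unsatisfiable, one can find in the same time a resolution refutation whose clauses have at most $r+O(w)$ literals.*

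*Proof.* If $S$ has no knot, use Theorem 3. Otherwise apply Theorem 10, put $b=48w+2$, and compute the sets $V_A$.

For any partial assignment $\sigma$, the set $B_T|\sigma$ is easy. Clauses still containing an atom $x^+$ or $x^-$ can be discarded, since these atoms occur only positively. What remains is obtained from $S-T$ by deleting clauses and literals, so Theorem 3 applies to it.

Define the *bag* of an inner node to be $V_A\cup V_{A_1}\cup V_{A_2}$, and that of a leaf $A=\{x\}$ to be $V_A\cup\{x^+,x^-\}$. A bag has at most $3b$ atoms. An assignment $\rho$ to $V_A$ fails to be accepted iff each of its extensions $\sigma$ to the bag has one of these properties:

1. $A$ is a leaf and $\sigma$ falsifies its clause.
2. The restriction of $\sigma$ to some $V_{A_i}$ is not accepted at the child $A_i$.
3. $B_T|\sigma$ is unsatisfiable.

So the accepted assignments can be computed from the leaves upward, with at most $2^{3b}$ polynomial-time tests per node. By Theorem 7 this decides $S$.

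To obtain a refutation, we derive for each $\rho$ that is not accepted a clause falsified by $\rho$. For each extension $\sigma$, a clause falsified by $\sigma$ is available. In case 1 it is an input clause, and in case 2 it has already been derived. In case 3, take the refutation given by Theorem 3 and restore the literals falsified by $\sigma$. This uses clauses of at most $r+3b$ literals.

Now eliminate the atoms of the bag outside $V_A$ one at a time. Given the clauses for the two values of an atom, resolve them if both mention it, and otherwise keep one that does not. At the root this gives the empty clause.

Finally substitute $x$ for $x^+$ and $\neg x$ for $x^-$. The clauses of $Q_T$ become tautologies, and we obtain a refutation of $S$. ∎

Clause learning can take advantage of this without computing a decomposition. Suppose a clause set on $n$ atoms has a refutation with clauses of at most $s$ literals. Atserias, Fichte and Thurley [AFT11] show that a solver with random decisions, an asserting learning scheme and a restart after each conflict refutes it within $n^{O(s)}$ conflicts, with probability at least $1/2$. By Theorem 11, $n^{O(r+w)}$ conflicts suffice.

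Width can also be combined with distance. A *support set* of an unsatisfiable set is a subset that meets every unsatisfiable subset. Its *support neighborhood* consists of the clauses within alternating distance $m$ of it, for the least $m$ that makes these clauses unsatisfiable [Pla19].

**Corollary 12.** *Let $N$ be a support neighborhood of an unsatisfiable propositional clause set. Once the distances are computed, a refutation can be found in time $2^{O(\operatorname{aw}(N))}\|N\|^{O(1)}$.*

*Proof.* Apply Theorem 11 at distances $1,2,\dots$ until a refutation is found. Each set tested is a subset of $N$, so Lemma 1(c) applies. ∎

## 7 A Lower Bound for Every Pattern

We now show that a pattern of large width always has hard instances. Fix a pattern $P$ with $n$ atoms and width $w\ge1$. We need many triples to act as clauses, and many paths to connect them.

### 7.1 Triples and paths

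**Lemma 13.** *There is a set $W$ of $w$ atoms such that, whenever $|X|<w$, some knot of $P-X$ contains at least $w-|X|$ atoms of $W$.*

*Proof.* Take a weighting with no halving set of fewer than $w$ atoms. For $|X|<w$, let $K(X)$ be the set of atoms of the unique knot of $P-X$ with more than half the weight. Choose $Y$ with $|Y|<w$ and $K(Y)$ as small as possible. Pick $v\in K(Y)$ and put $W=Y\cup\{v\}$.

Suppose $|W\cap K(X)|<w-|X|$. Then $Y'=X\cup(W\cap K(X))$ has fewer than $w$ atoms. By Lemma 1(b), $K(Y')\subseteq K(X)$, so $K(Y')$ avoids all of $W$. By the same lemma, $K(Y')\subseteq K(Y)\setminus\{v\}$. This contradicts the choice of $Y$.

Taking $X=\emptyset$ shows that $|W|=w$. ∎

Put $H=W^\pm$.

**Lemma 14.** *There are $q\ge w/3$ triples $(a_i,b_i,c_i)$ such that each of the three lists $(a_i)$, $(b_i)$, $(c_i)$ can be joined to $H$ by $q$ node-disjoint paths of $D(P)$.*

*Proof.* The sets of nodes that can be joined to $H$ by disjoint paths are the independent sets of a matroid [Mas72]. Choose a maximal sequence of triples with the stated property, and let $q$ be its length.

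Every triple has a literal in the closure of the chosen literals, since otherwise it could be appended. This closure has rank at most $3q$. By Menger's theorem, some set of at most $3q$ literals meets every path from the closure to $H$. Let $X$ be the set of their atoms.

If $3q<w$, Lemma 13 gives a knot of $P-X$ that meets $H$. It contains a triple, and all three literals of that triple have paths to $H$ avoiding $X^\pm$. This is a contradiction. ∎

Next we use the directed product multicommodity flow theorem of Leighton and Rao [LR99], in the following form. Let $H$ be a set of at least two nodes in a directed graph with edge capacities. Suppose that, for every node set $U$, the edges leaving $U$ have total capacity at least $|H\cap U|\,|H\setminus U|/\gamma$. Then one unit of flow can be sent simultaneously between all ordered pairs in $H$, with each edge carrying $O(\gamma\log|H|)$ times its capacity.

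**Lemma 15.** *For distinct $u,v\in H$ there are random paths $\pi_{uv}$ from $u$ to $v$ in $D(P)$ such that every node $z$ satisfies*
$$\sum_{u\ne v}\Pr[z\in\pi_{uv}]=O(w\log2w).$$

*Proof.* Let $Y$ be a set of nodes. If $|Y|<w$, Lemma 13 gives a strongly connected set that avoids $Y$ and contains all but at most $2|Y|$ nodes of $H$. So $Y$ separates at most $8w|Y|$ ordered pairs of $H$. This bound also holds if $|Y|\ge w$, as there are at most $4w^2$ pairs.

Replace each node by an edge of capacity 1, give the original edges unlimited capacity, and place each terminal at the tail of its new edge. The flow theorem applies with $\gamma=8w$. Decompose each unit flow into paths, and use the amounts as probabilities. Paths that end at a given node add at most $2w$ to its total. ∎

### 7.2 Encoding arbitrary clauses

**Theorem 16.** *There is an absolute constant $c$ with the following property. Let $P$ have $n$ atoms and width $w\ge1$, and let $t\ge c\log2n$. Let $F$ be a set of*
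$$m\le\frac{wt}{c\log2w}$$
*clauses of one to three literals. Then $P$ has a $t$-fold instance $S$ of size $O(nt)$ such that:*

(a) *$S$ is satisfiable iff $F$ is;*

(b) *some substitution of literals for atoms maps each clause of $S$ to a clause of $F$ or to a tautology.*

*For fixed $P$, the set $S$ can be computed from $F$ in polynomial time.*

*Proof.* A *chain* along a walk $u_0,\dots,u_p$ of $D(P)$ consists of literals $e_0,\dots,e_p$ over distinct atoms, with $h(e_i)=u_i$, together with the clauses $\neg e_i\vee e_{i+1}$. These clauses are allowed in an instance of $P$.

*The construction.* Distribute the clauses of $F$ evenly over the $q$ triples of Lemma 14. Write a clause as $L_1\vee L_2\vee L_3$, repeating a literal if necessary. Build three chains, on new atoms, along the paths from its triple to $H$. Add the clause consisting of their three first literals. Label the literals of the $j$th chain by $L_j$, and their complements by $\neg L_j$.

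The last atom of each chain has one literal whose label is positive. Call this literal a *port*. Whenever two or more ports have the same label $x$, arrange them in a cycle and join each to the next by a chain. The inner literals of this chain are over new atoms and have label $x$. We choose the walks for these chains below.

*Correctness.* The labels define the substitution in (b), so a model of $F$ gives a model of $S$. Conversely, in a model of $S$ all ports labeled $x$ have the same value. Give that value to $x$. For each clause of $F$, one of its three chains starts with a true literal and therefore ends with one. So the clause is satisfied.

*The number of atoms.* Put $s=6\lceil m/q\rceil=O(m/w+1)$. By the disjointness in Lemma 14, the chains starting at triples use at most $s$ atoms over each atom of $P$. In particular, at most $s$ ports lie over each node of $H$.

To join a port over $u$ to a port over $v$, use a random intermediate node, as in [VB81]. Choose $z$ uniformly from $H\setminus\{u\}$ and follow $\pi_{uz}$. If $z\ne v$, continue along $\pi_{zv}$. This walk has at least one edge. Make these choices independently for different chains.

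Let $N_p$ be the number of new atoms that these walks require over the atom $p$ of $P$. Each port starts at most one walk and ends at most one. By Lemma 15,
$$\mathbb E N_p\le E,\qquad\text{where } E=\frac{s}{2w-1}\,O(w\log2w)=O(s\log2w).$$
Each walk contributes at most 4 to $N_p$. Since $2^y\le1+4y$ for $0\le y\le4$, independence gives
$$\mathbb E\sum_p2^{N_p}\le n\,e^{4E}.$$
Fix the walks one at a time without increasing this conditional expectation [Rag88]. For fixed $P$ each walk has a constant number of possibilities, with probabilities that may be taken rational, so this takes polynomial time. At the end, $N_p\le\log n+6E$ for every $p$.

As $w\le n$, the number of atoms over each $p$ is
$$O\Big(\frac{m\log2w}{w}+\log2n\Big).$$
This is at most $t$ when $c$ is large enough. The size of $S$ is linear in its number of atoms. ∎

### 7.3 The exponent of a pattern

**Theorem 17.** *There are absolute constants $c_1,c_2>0$ such that the following hold for every pattern $P$ of width $w\ge1$, once $t$ is sufficiently large in terms of $P$.*

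(a) *Every $t$-fold instance of $P$ can be decided in time $2^{c_1wt}$. If it is unsatisfiable, it has a resolution refutation of length at most $2^{c_1wt}$.*

(b) *Some unsatisfiable $t$-fold instance has no resolution refutation of length less than $2^{c_2wt/\log2w}$.*

*Moreover, under the Exponential Time Hypothesis there is an absolute constant $\alpha>0$ such that, for each such $P$, no algorithm decides its $t$-fold instances in time $O(2^{\alpha wt/\log2w})$ as $t$ grows.*

*Proof.* For fixed $P$, a $t$-fold instance has size polynomial in $t$. By Lemma 1(c) it has width at most $wt$. Theorem 11 gives (a).

For all large $m$ there are unsatisfiable sets of at most $m$ three-literal clauses that require refutations of length $2^{\Omega(m)}$ [CS88]. Apply Theorem 16 to such a set, with $m=\lfloor wt/(c\log2w)\rfloor$. A refutation of the instance gives a refutation of the original set that is no longer. This proves (b).

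By the sparsification lemma [IPZ01], the Exponential Time Hypothesis gives a $\delta>0$ such that sets of $m$ clauses of at most three literals cannot be decided in time $O(2^{\delta m})$. For large $m$, apply Theorem 16 with $t=\lceil cm\log(2w)/w\rceil$. An algorithm as in the statement, with $\alpha=\delta/c$, would decide these sets in that time. ∎

Consequently, no measure that scales linearly under instantiation can improve on alternating width by more than a logarithmic factor, as a bound on resolution length.

**Corollary 18.** *Let $\kappa$ be a nonnegative function on patterns such that $\kappa(S)\le t\,\kappa(P)$ whenever $S$ is a $t$-fold instance of $P$. Suppose every unsatisfiable clause set $S$ has a resolution refutation of length $2^{O(\kappa(S))}\|S\|^{O(1)}$. Then $\kappa(P)=\Omega(w/\log2w)$ for every pattern $P$ of width $w\ge1$.*

*Proof.* Theorem 17(b) gives $c_2wt/\log2w\le O(t\kappa(P))+O_P(\log t)$. Divide by $t$ and let $t$ grow. ∎

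## 8 First-Order Clauses and Equality

Let $S$ be a first-order clause set whose pattern has width $w$. Suppose it has an unsatisfiable set $\Gamma$ of ground instances with at most $t$ atoms per predicate. After tautologies are removed, $\Gamma$ is a $t$-fold instance of the pattern. By Theorem 11 and the lifting lemma, $S$ has a resolution refutation of length $2^{O(wt)}\|\Gamma\|^{O(1)}$.

Unifiability can also be taken into account. Form a pattern $P_S$ with one atom $p_L$ for each literal occurrence $L$ in $S$. It has the clause $\bigvee_{L\in C}p_L$ for each $C\in S$. It also has $\neg p_L\vee\neg p_M$ whenever $L$ and $M$ have complementary instances. Then $D(P_S)$ is exactly the graph $G_S$ used in [Pla19] to compute relevance.

Suppose now that $\Gamma$ uses at most $t$ instances of each clause. The same construction applied to $\Gamma$ gives an unsatisfiable $t$-fold instance of $P_S$. Substituting $L$ for $p_L$ turns its clauses into clauses of $\Gamma$ and tautologies. So $S$ has a refutation of length $2^{O(t\operatorname{aw}(P_S))}\|\Gamma\|^{O(1)}$. Both of these bounds concern proof length, and neither provides a way to find $\Gamma$.

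Equality axioms can make all relevance distances small, but they increase the width of the predicate pattern by at most one. Once the equality predicate is erased, they leave only empty clauses and clauses $\neg p\vee p$. These contribute loops and no triples, so they change no knot. The bound $t$ must then apply to the ground equations as well.

## 9 Discussion

The alternating paths of a pattern determine the worst-case exponent of its large instances to within a factor $O(\log2w)$. This holds unconditionally for resolution, and under the Exponential Time Hypothesis for all algorithms. It gives a justification for defining relevance by alternating paths. Sharing symbols need not make a theory hard, whereas large alternating width always permits hard instances.

The constants in Section 5 have not been optimized, and the algorithm has not been implemented. We do not know whether the logarithmic factor in Theorem 17 can be removed, or whether large width forces hard instances already for constant $t$.

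## References

[AFT11] A. Atserias, J. K. Fichte, M. Thurley. Clause-learning algorithms with many restarts and bounded-width resolution. *J. Artif. Intell. Res.* 40:353–373, 2011.

[AM05] E. Amir, S. McIlraith. Partition-based logical reasoning for first-order and propositional theories. *Artif. Intell.* 162:49–88, 2005.

[AR11] M. Alekhnovich, A. Razborov. Satisfiability, branch-width and Tseitin tautologies. *Comput. Complexity* 20:649–678, 2011.

[BCH90] E. Boros, Y. Crama, P. L. Hammer. Polynomial-time inference of all valid implications for Horn and related formulae. *Ann. Math. Artif. Intell.* 1:21–32, 1990.

[BHS94] E. Boros, P. L. Hammer, X. Sun. Recognition of q-Horn formulae in linear time. *Discrete Appl. Math.* 55:1–13, 1994.

[CS88] V. Chvátal, E. Szemerédi. Many hard examples for resolution. *J. ACM* 35:759–768, 1988.

[DGG+26] J. Dreier, R. Ganian, M. Gründel, R. Sharma, S. Wietheger. Solving SAT via treewidth backdoors in linear time: beyond sparsity. arXiv:2610.18540, 2026.

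[DOS22] J. Dreier, S. Ordyniak, S. Szeider. SAT backdoors: depth beats size. arXiv:2202.08326, 2022.

[EGO17] E. Eiben, R. Ganian, S. Ordyniak. Small resolution proofs for QBF using dependency treewidth. arXiv:1711.02120, 2017.

[GOR+16] S. Gaspers, S. Ordyniak, M. S. Ramanujan, S. Saurabh, S. Szeider. Backdoors to q-Horn. *Algorithmica* 74:540–557, 2016.

[GRS17] R. Ganian, M. S. Ramanujan, S. Szeider. Backdoor treewidth for SAT. In *SAT*, LNCS 10491, 20–37, 2017.

[HV11] K. Hoder, A. Voronkov. Sine qua non for large theory reasoning. In *CADE*, LNCS 6803, 299–314, 2011.

[IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63:512–530, 2001.

[JKW23] B. M. P. Jansen, J. J. H. de Kroon, M. Włodarczyk. 5-approximation for $\mathcal H$-treewidth essentially as fast as $\mathcal H$-deletion parameterized by solution size. arXiv:2306.17065, 2023.

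[JRST01] T. Johnson, N. Robertson, P. D. Seymour, R. Thomas. Directed tree-width. *J. Combin. Theory B* 82:138–154, 2001.

[LR99] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46:787–832, 1999.

[Mar10] D. Marx. Can you beat treewidth? *Theory of Computing* 6:85–112, 2010.

[Mas72] J. H. Mason. On a class of matroids arising from paths in graphs. *Proc. London Math. Soc.* 25:55–74, 1972.

[MP09] J. Meng, L. C. Paulson. Lightweight relevance filtering for machine-generated resolution problems. *J. Applied Logic* 7:41–57, 2009.

[MS85] B. Monien, E. Speckenmeyer. Solving satisfiability in less than $2^n$ steps. *Discrete Appl. Math.* 10:287–295, 1985.

[OS06] S. Oum, P. Seymour. Approximating clique-width and branch-width. *J. Combin. Theory B* 96:514–528, 2006.

[Pla19] D. A. Plaisted. Properties and extensions of alternating path relevance – I. arXiv:1905.08842, 2019.

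[PY03] D. A. Plaisted, A. H. Yahya. A relevance restriction strategy for automated deduction. *Artif. Intell.* 144:59–93, 2003.

[Rag88] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.* 37:130–143, 1988.

[RD00] I. Rish, R. Dechter. Resolution versus search: two strategies for SAT. *J. Autom. Reasoning* 24:225–275, 2000.

[Ree99] B. Reed. Introducing directed tree width. *Electron. Notes Discrete Math.* 3:222–229, 1999.

[RS17] M. S. Ramanujan, S. Saurabh. Linear-time parameterized algorithms via skew-symmetric multicuts. *ACM Trans. Algorithms* 13(4), 2017. arXiv:1304.7505.

[Tru98] K. Truemper. *Effective Logic Computation*. Wiley, 1998.

[VB81] L. G. Valiant, G. J. Brebner. Universal schemes for parallel communication. In *STOC*, 263–277, 1981.
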